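# Boosting Weak Learners That Only Get Partial Feedback: An All-or-Nothing Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known boosting algorithms for bandit feedback train their weak learners with full information. We determine when a weak learner that itself runs on partial feedback can be boosted. The answer covers every finite loss and feedback structure with distinguishable labels, both online and in batch. Each weak guarantee falls into one of two cases, which explicit linear programs tell apart. Either it can be boosted at polynomial cost exactly as far as under full information, or no black-box booster improves it at all without nearly exponentially many calls. Bandit multiclass classification is in the first case, and we give a mistake bound for it that does not depend on the number of labels. Contextual bandits with two arms and noiseless binary rewards are in the second. Posted prices can be boosted, but with $k$ price levels the weak learner's sample size is raised to the power $k-1$, and this exponent is tight.

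## 1. INTRODUCTION

We consider learning problems in which the learner takes one action per instance and sees only a signal that depends on this action. A recommender learns whether its item was clicked, and a seller learns whether the posted price was accepted. Suppose that some algorithm already does moderately well under such feedback. Can it be turned into one that does arbitrarily well under the same feedback?

When labels are observed, the answer is known. Schapire (1990) and Freund (1995) showed that any binary error below $1/2$ can be driven to zero. Beygelzimer et al. (2015) and Jung et al. (2017) developed the online theory. Brukhim et al. (2023) and Bressan et al. (2024) treated many labels and general costs. They found finitely many thresholds such that a guarantee can be boosted down to the nearest threshold below it.

Partial feedback raises a new obstacle, which Zhang, Jung and Tewari (2018) identified: the signal received by the booster need not answer the question asked by a weak learner. They avoid it by assuming weak learners that accept whole estimated cost vectors. Chen et al. (2014) and Brukhim and Hazan (2020) also use full information weak learners. These works therefore leave open whether a bandit algorithm can itself be boosted. Known impossibility results concern passive supervision, namely label noise (Kalai and Servedio, 2005) and aggregate labels (Makhija and Saket, 2024). Hutton et al. (2026) study feedback chosen by the learner, but for the sample complexity of a known class.

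We answer the question for finite games. Each game has an explicit finite union of intervals, which we call its frozen set. A guarantee outside this set can be boosted to the full information threshold. A guarantee inside it cannot be improved by any fixed amount by an efficient black-box booster (Theorem 3.1). With one correct label per instance, bandit feedback loses no accuracy, and the obstacle above can be overcome with no dependence on the number of labels (Theorem 3.4). With two correct labels per instance, even 1% error cannot be reduced to 0.99%. We also show that the loss bounds of our online algorithms are optimal up to logarithmic factors (Theorem 4.2). As usual in boosting, the lower bounds concern boosters that treat the weak learner as a black box.

## 2. PRELIMINARIES

We write $\Delta_S$ for the distributions on a set $S$, $\mathbf 1_U$ for the indicator vector of $U$, and $[n]=\{1,\dots,n\}$. Vectors are multiplied entrywise. Total variation distance is denoted by TV.

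### 2.1. Problem Setting

A *game* is a finite partial monitoring problem (Bartók et al., 2014). It has a set $\mathcal Y$ of $k\ge2$ labels, actions $\mathcal A$, signals $\mathcal O$, a loss $\ell:\mathcal A\times\mathcal Y\to[0,1]$, and signal probabilities $F(o\mid a,y)$. We extend $\ell$ bilinearly to distributions.

Losses are measured relative to the best action, so $\min_a\ell(a,y)=0$ for every $y$. We also assume that labels are distinguishable: if $y\ne y'$, then $F(\cdot\mid a,y)\neq F(\cdot\mid a,y')$ for some $a$.

An unknown target $c:\mathcal X\to\mathcal Y$ labels a countably infinite domain. In round $t$, the learner sees $x_t$ and plays $a_t$. With $y_t=c(x_t)$, it suffers $\ell(a_t,y_t)$ and observes only $o_t\sim F(\cdot\mid a_t,y_t)$.

In the *online* protocol, an adaptive adversary chooses the instances and we count cumulative loss. In the *batch* protocol, instances are drawn i.i.d. from a distribution $D$. The learner then outputs $h:\mathcal X\to\mathcal A$ and is judged by the risk $\mathbb E_{x\sim D}\,\ell(h(x),c(x))$.

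Bandit multiclass classification is the game with $\mathcal A=\mathcal Y$, the zero-one loss, and $o=\mathbb I(a=y)$.

### 2.2. Exact Simulation of the Feedback

A booster must use a single action for two purposes. It has to decide whether to keep the example, and it has to answer the weak learner. The following definition describes when both are possible.

Let $f_{a,o}=F(o\mid a,\cdot)$. For nonempty $L\subseteq\mathcal Y$, let $\mathcal C_L\subseteq\mathbb R^L$ be the convex cone generated by the restrictions of these vectors to $L$. It is closed, and it contains $\mathbf 1_L=\sum_of_{a,o}$.

**Definition 2.1.** A vector $w\in\mathbb R^L_+$ is a *multiplier* on $L$ if $wf\in\mathcal C_L$ for all $f\in\mathcal C_L$. A nonempty $U\subseteq L$ is *selectable in $L$* if $\mathbf 1_U$ is a multiplier.

It suffices to check the generators, so selectability is a linear feasibility problem. The set $L$ itself is always selectable.

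If $U$ is selectable in $L$, there are coefficients $G\ge0$ such that, on $L$,
$$\mathbf 1_Uf_{a,o}=\sum_{a',o'}G(a,o;a',o')f_{a',o'}.$$
Fix such coefficients for all pairs $(L,U)$, and let $\bar G$ bound every sum $\sum_oG(a,o;a',o')$.

The procedure $\mathrm{Select}(L,U,a)$ plays a uniformly random action $a'$ and observes $o'$. It returns each signal $o$ with probability $G(a,o;a',o')/\bar G$, and otherwise rejects. With $\kappa=1/(|\mathcal A|\bar G)$, a true label $y\in L$ gives
$$\mathbb P(\mathrm{Select}(L,U,a)\text{ returns }o)=\kappa\,\mathbb I(y\in U)\,F(o\mid a,y).\tag{1}$$
Thus the acceptance probability does not depend on $a$, and an accepted signal has exactly the law it would have had if $a$ had been played. Nothing is promised when $y\notin L$. This is a version of Blackwell's (1953) garbling of experiments in which rejection is allowed.

We attach two numbers to $L$:
$$v_L=\min_{p\in\Delta_{\mathcal A}}\max_{y\in L}\ell(p,y),\qquad
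\theta_L=\min_{p\in\Delta_{\mathcal A}}\ \max_{U\text{ selectable in }L}\ \min_{y\in U}\ell(p,y).$$
The values $v_L$ are the full information thresholds of Bressan et al. (2024). The feedback enters only through $\theta_L\le v_L$. The next lemma is proved in Appendix A.1.

**Lemma 2.1.** *(a) The multipliers on $L$ form a closed convex cone that is closed under products. The set on which a nonzero multiplier attains its maximum is selectable.*

*(b) $\theta_L$ is the minimum of $v_M$ over all $M\subseteq L$ that meet every set selectable in $L$.*

## 3. ALGORITHMS

We first state how far boosting can go. We then give an algorithm that reaches this limit in every game, and a sharper one for bandit classification.

### 3.1. The Limit of Boosting

#### 3.1.1. Weak Learning Conditions

Our weak learners play the same game as the booster. A *history* is a sequence of fewer than $m$ triples $(x,a,o)$.

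**Definition 3.1 (Online weak learner).** An online $(\alpha,m)$-learner for $c$ maps each history $H$ and instance $x$ to a distribution $W(H,x)\in\Delta_{\mathcal A}$. When it plays $m$ rounds against any adaptive adversary, its expected total loss is at most $\alpha m$. A *call* returns a sample from $W(H,x)$, for any $H$ and $x$ that the booster chooses.

The customary guarantee, loss at most $\alpha T+S$ with probability $1-\delta$, gives an $(\alpha+\delta+S/m,\,m)$-learner. Conversely, restarting an $(\alpha,m)$-learner every $m$ rounds gives expected loss at most $\alpha T+m$.

**Definition 3.2 (Batch weak learner).** A batch $(\alpha,m)$-learner for $c$ plays $m$ rounds and, for every $D$, outputs a hypothesis of expected risk at most $\alpha$. The booster may ask for its action on an instance, and then either supply a signal or undo the question. Each question and each evaluation of a hypothesis is a call. We count the calls made in training and in one final prediction.

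A booster knows the game, $\alpha$, $m$ and the number of rounds. It learns about $c$ only through its signals and its calls.

#### 3.1.2. The All-or-Nothing Law

Define the *frozen set* and the full information limit by
$$\mathcal F=\bigcup_{\emptyset\ne L\subseteq\mathcal Y}[\theta_L,v_L],\qquad \beta(\alpha)=\max\{v_L:v_L\le\alpha\}.$$

**Theorem 3.1 (Limit of Boosting).** *Fix a game and $\alpha\in(0,1)$, and let*
$$B(\alpha)=\begin{cases}\alpha&\text{if }\alpha\in\mathcal F,\\ \beta(\alpha)&\text{if }\alpha\notin\mathcal F.\end{cases}$$
*The following statements hold in both protocols, for every $\varepsilon>0$.*

*(i) Some booster, given any $(\alpha,m)$-learner, attains expected average loss (or risk) at most $B(\alpha)+\varepsilon$ with $\mathrm{poly}(m,1/\varepsilon)$ rounds and calls.*

*(ii) There is $c_0>0$ such that, for all large $m$, every booster that makes at most $\exp(c_0m/\log m)$ calls has expected average loss (or risk) at least $B(\alpha)-\varepsilon$ for some target, some $(\alpha,m)$-learner for it, and some instance sequence (or distribution). The number of rounds is unrestricted.*

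The proof is completed in Appendix A.6.

Under full information every singleton is selectable, so $\theta_L=v_L$ and $B=\beta$. In general, Lemma 2.1(b) shows that both ends of $[\theta_L,v_L]$ are full information thresholds. Hence on each gap between consecutive thresholds, the feedback either costs no accuracy or rules out all improvement.

### 3.2. An Optimal Algorithm

If $\alpha\in\mathcal F$, the weak learner is already optimal, so assume $\alpha\notin\mathcal F$. Every nonempty $L$ is then either *resolved*, meaning $v_L<\alpha$, or *unresolved*, meaning $\theta_L>\alpha$. Singletons are resolved, and we count the empty set as resolved too.

If $\mathcal Y$ is resolved, its minimax strategy has loss at most $\beta(\alpha)$ and there is nothing to learn. Otherwise, let
$$\gamma=\min\{\theta_L-\alpha:L\text{ unresolved}\}>0.$$

#### 3.2.1. SieveBoost Details

The algorithm shrinks a list of candidate labels until the list is resolved. For an unresolved list, any distribution over actions has loss at least $\alpha+\gamma$ on every label of some selectable set. We delete that set. By (1), we can train the weak learner on just those rounds in which the deletion was wrong, and it cannot do badly on many of them. Training only on errors is the conservative update of Littlestone (1989).

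To *feed* a triple to a history means to append it. A history that reaches length $m$ is emptied.

**Algorithm 1: SieveBoost.** The input is an exploration rate $\rho\in(0,1]$. Set $n=\lceil2\gamma^{-2}\ln (2T)\rceil$ and start with empty histories $H^1,\dots,H^{k-1}$. In round $t$:

1. Set $L_1=\mathcal Y$. For $j=1,2,\dots$, as long as $L_j$ is unresolved, carry out stage $j$:
   - Let $\hat p_j$ be the empirical distribution of $n$ calls to $W(H^j,x_t)$.
   - Choose $U_j$ selectable in $L_j$ with $\min_{y\in U_j}\ell(\hat p_j,y)\ge\alpha+\gamma$.
   - Set $L_{j+1}=L_j\setminus U_j$.
2. With probability $1-\rho$, play the minimax strategy of the last list, or any action if that list is empty.
3. Otherwise draw $j$ uniformly from $[k-1]$. If stage $j$ was not carried out, play any action. If it was, draw $a\sim W(H^j,x_t)$ and run $\mathrm{Select}(L_j,U_j,a)$. If a signal $o$ is returned, feed $(x_t,a,o)$ to $H^j$.

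#### 3.2.2. Loss Bound of SieveBoost

**Theorem 3.2 (Loss Bound of SieveBoost).** *For every online $(\alpha,m)$-learner and every adversary,*
$$\mathbb E\sum_{t=1}^T\ell(a_t,y_t)\le\beta(\alpha)T+\rho T+\frac{2k}{\rho}\Big(1+\frac{2m}{\kappa\gamma}\Big)^{k-1}.$$

See Appendix A.2 for the proof. For a fixed game and fixed $\alpha$, the best $\rho$ gives $\beta(\alpha)T+O(\sqrt{m^{k-1}T})$. The power of $m$ arises because one wrong deletion can spoil a block of $m$ updates at a later stage. Theorem 4.2 shows that this power cannot be lowered in general.

A batch weak learner has no guarantee on adaptively chosen examples, so it needs a different booster. In Appendix A.3 we grow a decision tree from simulated runs and apply the sieve at its leaves.

**Theorem 3.3 (Batch Boosting).** *If $\alpha\notin\mathcal F$, any batch $(\alpha,m)$-learner can be boosted to expected risk $\beta(\alpha)+\varepsilon$ with $\mathrm{poly}(m,1/\varepsilon)$ rounds and calls. The polynomial depends on the game and on $\alpha$.*

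### 3.3. An Algorithm for Any Number of Labels

We now return to bandit classification and let the label set be any countable set. The weak learner has $\alpha=1/2-\gamma$ and is told only whether its own guess was right.

#### 3.3.1. ReplayBoost Details

Uniform exploration would cost a factor of $k$. Instead, we let the weak learner propose labels by telling a scratch copy of it, repeatedly, that it is wrong. We try its $i$th proposal with probability proportional to $1/i$. A label that is proposed late is found rarely, but once found it can be replayed for many useful updates. The two effects cancel.

Let $\mathrm{Mode}(H,x)$ be the most frequent result of $n=\lceil2\gamma^{-2}\ln(3mT)\rceil$ calls to $W(H,x)$.

The procedure $\mathrm{Replay}(H,x,y)$ does the following for $i=1,\dots,2m$. It draws $g_i\sim W(H,x)$, feeds $(x,g_i,\mathbb I(g_i=y))$ to $H$, sets $b_i=\mathrm{Mode}(H,x)$, and stops if $y\in\{g_i,b_i\}$. A *dry run* is Replay on a scratch copy of $H$ with a dummy label outside $\mathcal Y$. Put $s_m=\sum_{i\le2m}1/i$.

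**Algorithm 2: ReplayBoost.** The input is $\rho\in(0,1]$. Start with an empty history $H$. In round $t$:

1. Compute $b_0=\mathrm{Mode}(H,x_t)$. With probability $1-\rho$, predict $b_0$ and end the round.
2. Otherwise make a dry run. Draw $i\in[2m]$ with probability $1/(is_m)$, and predict $g_i$ or $b_i$ with equal probability.
3. If this prediction is correct and differs from $b_0$, run $\mathrm{Replay}(H,x_t,y_t)$ with fresh randomness.

#### 3.3.2. Mistake Bound of ReplayBoost

**Theorem 3.4 (Mistake Bound of ReplayBoost).** *Given an online $(1/2-\gamma,m)$-learner, ReplayBoost makes at most $\rho T+32ms_m/(\gamma\rho)$ mistakes in expectation. With the best $\rho$, the expected number of mistakes is at most*
$$12\sqrt{\frac{m(1+\ln 2m)\,T}{\gamma}}.$$

The proof is in Appendix A.4.

Zhang et al. (2018) state the bound $(k-1)e^{-\gamma^2N/2}T+\tilde O(k^{7/4}N^{1/4}\sqrt T)$ for $N$ weak learners that receive cost vectors. The two assumptions are not comparable. Their learners need only an edge over random guessing, but on all admissible costs. Ours need only an accuracy guarantee, and Theorem 3.1 shows that this accuracy must exceed $1/2$.

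## 4. EXAMPLES

### 4.1. Asymptotic Performance

For the zero-one loss, Theorem 3.1 becomes a combinatorial test. Call $y\in L$ *certifiable in $L$* if some $f_{a,o}$ is positive at $y$ and zero on the rest of $L$.

**Corollary 4.1.** *Let $\mathcal A=\mathcal Y$ and let $\ell$ be the zero-one loss. If every $L$ with $|L|\ge2$ has two certifiable labels, then $B(\alpha)=0$ for all $\alpha<1/2$. Otherwise $B(\alpha)=\alpha$ for all $\alpha\le1/2$.*

The proof is in Appendix A.7.

**Clicks.** In bandit classification, a click certifies the label. Hence $\mathcal F=\{1-1/j:j\in[k]\}$, as under full information. This remains true if correct predictions are clicked only with some positive probability. If $k\ge3$ and wrong predictions are clicked with any probability in $(0,1)$, no label is certifiable in $\mathcal Y$, and no error up to $1/2$ can be improved.

**Contextual bandits.** Take $d\ge2$ arms, reward vectors $\mathcal Y=\{0,1\}^d$, the signal $y_a$, and the regret $\ell(a,y)=\max_by_b-y_a$. Every nonzero element of $\mathcal C_{\mathcal Y}$ is positive on at least half of the cube.

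Let $U$ be selectable and $y\in U$. For each $a$, the set $U\cap\{y':y'_a=y_a\}$ is the support of such an element, so it is that whole half of the cube. Since $d\ge2$, the set $U$ is closed under flipping one coordinate. Thus $U=\mathcal Y$ and $\theta_{\mathcal Y}=0$, which gives
$$\mathcal F=[0,\,1-1/d].$$
No guarantee better than uniform play can be improved. If all rewards were observed, every $\alpha<1/d$ could be boosted to zero.

**Two correct labels.** Suppose each instance has exactly two correct classes out of at least four, and the feedback tells whether the prediction is one of them. On the pairs $\{1,3\},\{1,4\},\{2,3\},\{2,4\}$, the cone is that of the two-armed bandit, and the game value is $1/2$. Hence $[0,1/2]\subseteq\mathcal F$.

**Posted prices.** Let values and prices lie in $[k]$, with the signal $\mathbb I(y\ge a)$ and the lost revenue $\ell(a,y)=(y-a\,\mathbb I(y\ge a))/k$. The least and greatest elements of any $L$ form selectable singletons. So $\theta_L\ge1/(2k)$ whenever $|L|\ge2$, and every $\alpha<1/(2k)$ can be boosted to zero.

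### 4.2. Optimality of the Rates

**Theorem 4.2.** *Fix $\alpha\in(0,1)$. Take either bandit classification with $k\ge3$ and put $d=1$, or posted prices with $k\ge2$ and put $d=k-1$. There are $c_0,C>0$, depending only on $k$ and $\alpha$, with the following property.*

*Suppose an online booster makes at most $Q\ge1$ calls in $T$ rounds. Let $\Lambda=\ln m\cdot\ln(QTm)$, and assume $m\ge\max\{C,C\Lambda\}$. Then for some target and some $(\alpha,m)$-learner, its expected total loss is at least*
$$c_0\min\Big\{T,\sqrt{(m/\Lambda)^d\,T}\Big\}-1.$$

The proof is in Appendix A.8. Among boosters with polynomially many calls, Theorems 3.2 and 3.4 are therefore tight in $m$ and $T$ up to logarithmic factors. Posted prices with $k=2$ are the apple tasting problem, whose square-root rate goes back to Helmbold et al. (2000). Each further price level multiplies the required number of examples by about $m$.

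## References

Bartók, G., Foster, D., Pál, D., Rakhlin, A., and Szepesvári, C. (2014). Partial monitoring: classification, regret bounds, and algorithms. *Mathematics of Operations Research*.

Beygelzimer, A., Kale, S., and Luo, H. (2015). Optimal and adaptive algorithms for online boosting. *ICML*.

Blackwell, D. (1953). Equivalent comparisons of experiments. *Annals of Mathematical Statistics*.

Bressan, M., Brukhim, N., Cesa-Bianchi, N., Esposito, E., Mansour, Y., Moran, S., and Thiessen, M. (2024). Of dice and games: a theory of generalized boosting. arXiv:2412.08012.

Brukhim, N., Daniely, A., Mansour, Y., and Moran, S. (2023). Multiclass boosting: simple and intuitive weak learning criteria. *NeurIPS*.

Brukhim, N. and Hazan, E. (2020). Online boosting with bandit feedback. arXiv:2007.11975.

Chen, S.-T., Lin, H.-T., and Lu, C.-J. (2014). Boosting with online binary learners for the multiclass bandit problem. *ICML*.

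Freund, Y. (1995). Boosting a weak learning algorithm by majority. *Information and Computation*.

Helmbold, D., Littlestone, N., and Long, P. (2000). Apple tasting. *Information and Computation*.

Hutton, C., Melrod, A., and Shao, H. (2026). PAC learning with query feedback. arXiv:2610.24332.

Jung, Y. H., Goetz, J., and Tewari, A. (2017). Online multiclass boosting. *NIPS*.

Kalai, A. and Servedio, R. (2005). Boosting in the presence of noise. *Journal of Computer and System Sciences*.

Kearns, M. and Mansour, Y. (1999). On the boosting ability of top-down decision tree learning algorithms. *Journal of Computer and System Sciences*.

Littlestone, N. (1989). From on-line to batch learning. *COLT*.

Makhija, Y. and Saket, R. (2024). Weak to strong learning from aggregate labels. arXiv:2411.06200.

Schapire, R. (1990). The strength of weak learnability. *Machine Learning*.

Zhang, D. T., Jung, Y. H., and Tewari, A. (2018). Online multiclass boosting with bandit feedback. arXiv:1810.05290.

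## A. DETAILED PROOFS

Throughout, $r(\nu)=\min_a\ell(a,\nu)$ for a label distribution $\nu$. By the minimax theorem, $v_L=\max_{\nu\in\Delta_L}r(\nu)$.

### A.1. Proof of Lemma 2.1

(a) The multipliers form a closed convex cone because $\mathcal C_L$ is one. Closure under products follows by applying the definition twice. If $w\ne0$, the multipliers $(w/\max w)^n$ converge to the indicator of the set where $w$ is maximal.

(b) For each $p$,
$$\max_U\min_{y\in U}\ell(p,y)=\min_M\max_{y\in M}\ell(p,y),$$
where $U$ ranges over selectable sets and $M$ over sets that meet all of them. The inequality $\le$ holds because each $M$ meets each $U$. For $\ge$, let $M$ consist of one minimizer from each $U$. Now minimize over $p$. ∎

### A.2. Proof of Theorem 3.2

We first bound how long a weak learner can be fed examples on which it does badly.

**Lemma A.1.** *Let $W$ be an online $(\alpha,m)$-learner, and let $\gamma>0$ satisfy $\alpha+\gamma/2\le1$. A bounded random number $N$ of triples is fed to one history, initially empty. Each triple is declared sound or unsound before its pair $(a,o)$ is revealed. Suppose that for a sound triple:*

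- *given everything revealed so far, $a\sim W(H,x)$ and $o\sim F(\cdot\mid a,c(x))$;*
- *$\ell(W(H,x),c(x))\ge\alpha+\gamma/2$.*

*If $N_u$ is the number of unsound triples, then $\mathbb EN\le(2m/\gamma)(1+\mathbb EN_u)$.*

*Proof.* A block starts at the beginning and whenever the history is emptied. Condition on the event that a given block starts. Let $N'\le m$ be the length of its initial run of sound triples.

Extend this run to $m$ rounds by letting $W$ play on a fixed instance. Each pair $(a,o)$ then has the correct conditional law, so this is a play against a randomized adaptive adversary. Therefore
$$\alpha m\ge(\alpha+\gamma/2)\,\mathbb EN'\ge(\alpha+\gamma/2)\,m\,\mathbb P(N'=m),$$
and $\mathbb P(N'<m)\ge\gamma/2$.

A block with $N'<m$ either contains an unsound triple or is the last one. So the expected number of blocks is at most $(2/\gamma)(1+\mathbb EN_u)$. Each block has at most $m$ triples. ∎

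We now prove the theorem. Let $E_j$ be the expected number of rounds in which stage $j$ is carried out and $y_t\in U_j$. If $y_t$ survives all stages, step 2 has expected loss at most $\beta(\alpha)$. The expected total loss is thus at most $\beta(\alpha)T+\rho T+\sum_jE_j$.

Put $\rho'=\rho/(k-1)$. Call a triple fed to $H^j$ sound if $y_t\in L_j$ and $\ell(W(H^j,x_t),y_t)\ge\alpha+\gamma/2$. In each round, reveal whether Select accepts before revealing $a$ and the other outcomes of Select. By (1), sound triples satisfy the hypotheses of Lemma A.1. Also by (1), at least $\rho'\kappa E_j$ triples are fed to $H^j$ in expectation.

An unsound triple has one of two causes. Either $y_t\in U_i$ for some $i<j$, or $y_t\in U_j$ and $\ell(\hat p_j,y_t)$ exceeds its mean by more than $\gamma/2$. By Hoeffding's inequality, the second has probability at most $1/T$ per round. Hence $\mathbb EN_u\le1+\rho'\sum_{i<j}E_i$.

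With $Z_j=2+\rho'\sum_{i\le j}E_i$, Lemma A.1 gives
$$\kappa(Z_j-Z_{j-1})\le\frac{2m}{\gamma}Z_{j-1}.$$
So $Z_{k-1}\le2(1+2m/(\kappa\gamma))^{k-1}$, and $\sum_jE_j\le Z_{k-1}/\rho'$ completes the proof. ∎

### A.3. Proof of Theorem 3.3

We use the terms of Section 3.2, and may assume that $\mathcal Y$ is unresolved and $\varepsilon<1/k$. It suffices to reach risk $\beta(\alpha)+O(\varepsilon)$. Growing a tree to decrease a concave potential is the method of Kearns and Mansour (1999).

Set
$$\tau_i=\varepsilon\Big(\frac{\kappa\gamma}{16km}\Big)^i,\qquad\tau=\tau_{k+1},\qquad\xi=\frac{\gamma^3}{128k},\qquad J=\Big\lceil\frac1\xi\ln\frac2{\tau\varepsilon}\Big\rceil.$$

**The tree.** Nodes are subsets of $\mathcal X$, and the root is $\mathcal X$. For each unresolved $L$, fix a finite $\gamma/4$-net, in TV, of the distributions over its selectable sets.

At a node $V$, run one *trial* for each unresolved $L$ and each $\lambda$ in its net. A trial simulates $m$ steps of the weak learner. In each step, draw $U\sim\lambda$ and then draw new instances. For each instance in $V$, ask for the weak learner's action $a$ and run $\mathrm{Select}(L,U,a)$. Undo the question on rejection. On acceptance, supply the returned signal and end the step.

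Split $V$ according to the values of all hypotheses returned by its trials, and continue to depth $J$. The number of children of a node is bounded by a constant $b$. A trial is aborted, and returns a constant hypothesis, if it needs more than $16mb^J/(\gamma\varepsilon\kappa\tau)$ draws. Both $1/\tau$ and $b^J$ are polynomial in $m$ and $1/\varepsilon$, so the total cost is polynomial.

Let $\mu_V$ be the label distribution in $V$. Call $V$ *light* if $D(V)<\varepsilon b^{-J}$. Call it *pure* if $\mu_V(M)\ge1-k\varepsilon$ for some resolved $M$. These notions are used only in the analysis.

**One trial is informative.** Suppose $V$ is neither light nor pure, and write $\mu=\mu_V$. One of the $k+1$ intervals $[\tau_{i+1},\tau_i)$, $0\le i\le k$, contains no value $\mu(y)$. For this $i$, let $L=\{y:\mu(y)\ge\tau_i\}$. Since $V$ is not pure, $L$ is unresolved. The minimax theorem gives
$$\max_\lambda r\Big(\sum_U\lambda_U\,\mu(\cdot\mid U)\Big)=\min_p\max_U\ell(p,\mu(\cdot\mid U))\ge\theta_L\ge\alpha+\gamma.$$
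So for some $\lambda$ in the net, the mixture $\nu=\sum_U\lambda_U\mu(\cdot\mid U)$ has $r(\nu)\ge\alpha+3\gamma/4$.

Consider the trial for this $L$ and $\lambda$, and let $D'=\sum_U\lambda_UD(\cdot\mid x\in V,\,c(x)\in U)$. In each step, the accepted instance has a label outside $L$ with probability at most
$$\frac{k\tau_{i+1}}{\kappa\tau_i}=\frac{\gamma}{16m}.$$
By (1), the step is therefore within this TV distance of a true round on $D'$. By Markov's inequality, the trial aborts with probability at most $\gamma/16$.

A true run on $D'$ has risk at most $\alpha+\gamma/4$ with probability at least $\gamma/4$, again by Markov's inequality. Hence the trial returns such a hypothesis $h$ with probability at least $\gamma/8$.

Let $q_y$ be the law of $h(x)$ given $x\in V$ and $c(x)=y$. The risk of $h$ on $D'$ equals $\sum_y\nu(y)\ell(q_y,y)$ and is at most $r(\nu)-\gamma/2$. Therefore $\mathrm{TV}(q_y,q_{y'})\ge\gamma/2$ for some $y,y'\in L$.

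**The potential decreases.** Let
$$\Psi(V)=\prod_{u\in\mathcal Y}(\mu_V(u)+\tau)^{1/k}\in[\tau,2].$$
This is concave in $\mu_V$, so splitting never increases its average. Let $\bar q$ be the law of $h$ on $V$, and put $P_u=(\mu(u)q_u+\tau\bar q)/(\mu(u)+\tau)$.

For $u\in L$, we have $\mathrm{TV}(P_u,q_u)\le\tau/\tau_k\le\gamma/16$. Thus $\mathrm{TV}(P_y,P_{y'})\ge\gamma/4$. Splitting by $h$ multiplies the average potential by
$$\sum_a\prod_uP_u(a)^{1/k}\le\Big(\sum_a\sqrt{P_y(a)P_{y'}(a)}\Big)^{2/k}\le\Big(1-\frac{\gamma^2}{16}\Big)^{1/k}\le1-\frac{\gamma^2}{16k}.$$
The first step is Hölder's inequality. The second uses $\sum_a\sqrt{P(a)P'(a)}\le\sqrt{1-\mathrm{TV}(P,P')^2}$. In expectation over the trials, the factor is at most $1-\xi$.

Follow a random $x\sim D$ down the tree. The probability that it meets no light or pure node is at most $(2/\tau)(1-\xi)^J\le\varepsilon$. Leaves below a light node are light, and light leaves have total mass at most $\varepsilon$.

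For a leaf $V$, let $M_V$ be a fixed witness for the first pure node on its path. If there is no such node, let $M_V$ be any singleton. Then
$$\mathbb E\sum_{V\text{ leaf}}D(V)\,\mu_V(\mathcal Y\setminus M_V)\le(k+2)\varepsilon.\tag{2}$$

**Acting at the leaves.** Fix an action $a$. For every leaf and every pair $(L,U)$, estimate the acceptance probability of $\mathrm{Select}(L,U,a)$ on that leaf. With polynomially many draws, all estimates at leaves that are not light are within $\varepsilon$, except with probability $\varepsilon$. By (1), the true value lies between $\kappa\mu_V(U)$ and $\kappa\mu_V(U)+\mu_V(\mathcal Y\setminus L)$.

At a leaf, start from $L=\mathcal Y$. While $L$ is unresolved, delete the selectable set $U$ with the smallest estimate. Since $M_V$ is resolved and $L$ is not, Lemma 2.1(b) provides a selectable set disjoint from $M_V$. When the estimates are accurate, the deleted set therefore satisfies
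$$\kappa\mu_V(U)\le\kappa\mu_V(\mathcal Y\setminus M_V)+\mu_V(\mathcal Y\setminus L)+2\varepsilon.$$
There are at most $k-1$ deletions. So the final list misses mass $O(\mu_V(\mathcal Y\setminus M_V)+\varepsilon)$.

For each instance in the leaf, draw the output action from the minimax strategy of this list, or choose it arbitrarily if the list is empty. By (2), the expected risk is at most $\beta(\alpha)+O(\varepsilon)$. ∎

### A.4. Proof of Theorem 3.4

Let $M$ be the expected number of rounds with $b_0\ne y_t$. The expected number of mistakes is at most $\rho T+M$.

Condition on the past, on $x_t$, on $b_0\ne y_t$, and on the round being an exploration round. Let $I$ be the first index of the dry run with $y_t\in\{g_I,b_I\}$, and let $I=\infty$ if there is none.

The dry run and $\mathrm{Replay}(H,x_t,y_t)$ evolve identically until $y_t$ appears. So the number of triples that the latter feeds is distributed as $\min\{I,2m\}$.

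The dry run includes $m$ consecutive steps that start from an empty history. The probability that all guesses in these steps miss $y_t$ is the same as in a true play on the constant sequence $x_t$. This is at most $\alpha\le1/2$ by Markov's inequality. Hence $\mathbb P(I<\infty)\ge1/2$.

Given the dry run, the prediction is correct with probability at least $1/(2s_mI)$. The replay uses fresh randomness. By the Cauchy–Schwarz inequality, the expected number of triples fed in this round is at least
$$\frac1{2s_m}\,\mathbb E\Big[\frac{\mathbb I(I<\infty)}I\Big]\,\mathbb E\big[\min\{I,2m\}\big]\ge\frac{\mathbb P(I<\infty)^2}{2s_m}\ge\frac1{8s_m}.$$
Summing over rounds gives $\mathbb EN\ge\rho M/(8s_m)$.

Every triple fed to the real history has a fresh guess and a true signal. Call it sound if $W(H,x_t)$ gives $y_t$ probability at most $1/2+\gamma/2$, so that its expected loss is at least $\alpha+\gamma/2$.

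An unsound triple directly follows a computation of Mode that missed a label of probability above $1/2+\gamma/2$. There are at most $3mT$ computations on the real history. By Hoeffding's inequality, each fails in this way with probability at most $1/(3mT)$. Thus $\mathbb EN_u\le1$.

Lemma A.1 gives $\mathbb EN\le4m/\gamma$, and so $M\le32ms_m/(\gamma\rho)$. For the second claim, take $\rho=\sqrt{32ms_m/(\gamma T)}$. If this exceeds one, the claimed bound exceeds $T$. ∎

### A.5. A Family of Hard Weak Learners

As in Kalai and Servedio (2005), the hard weak learner knows a random target and helps only on inputs that the booster cannot produce. Here it must also meet its guarantee against every adaptive adversary, including one that repeats instances.

Fix $p\in\Delta_{\mathcal A}$ with full support, $\alpha'\in(0,\alpha)$ and $\zeta>0$. Let $R=\lceil C_0\ln m\rceil$, where $C_0$ is a large constant depending on $p$ and the game.

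A triple in a history is *fresh* if its instance occurs in fewer than $R$ earlier triples. Let $N(y,a,o)$ count the fresh triples $(x,a,o)$ with $c(x)=y$, and let $N(y)=\sum_{a,o}N(y,a,o)$. A history is a *key* if:

- **(K1)** every triple satisfies $F(o\mid a,c(x))>0$;
- **(K2)** $|N(y,a,o)-N(y)p(a)F(o\mid a,y)|\le\zeta m$ for all $y,a,o$;
- **(K3)** $\sum_yN(y)\ell(p,y)\ge\alpha'm$.

Define a learner $W_0$ that does not depend on $c$. If $x$ occurs fewer than $R$ times in $H$, then $W_0(H,x)=p$. Otherwise $W_0$ computes a maximum likelihood label from the first $R$ triples with instance $x$, and plays an action with zero loss on that label.

The hard learner $W(H,x)$ plays an action with zero loss on $c(x)$ if some prefix of $H$ is a key. Otherwise it equals $W_0(H,x)$.

**Lemma A.2.** *For all large $m$ and every target $c$, the learner $W$ is an online $(\alpha,m)$-learner.*

*Proof.* Let $W_0$ play $m$ rounds against any adversary. Condition (K1) holds almost surely.

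Each difference in (K2) is a martingale with increments bounded by one. By the maximal Azuma–Hoeffding inequality, (K2) holds at all times except with probability $2k|\mathcal A||\mathcal O|e^{-\zeta^2m/2}\le1/m$.

The first $R$ pairs $(a,o)$ for an instance are i.i.d., and we may draw them when it first appears. A wrong label $y'$ has at least the likelihood of the true label $y$ with probability at most
$$\Big(\sum_{a,o}p(a)\sqrt{F(o\mid a,y)F(o\mid a,y')}\Big)^R.$$
The base is less than one because labels are distinguishable. For large $C_0$, all estimated labels are therefore correct except with probability $1/m$.

Couple $W$ with $W_0$ until a key first appears. On the two good events, only the fresh rounds up to that point have nonzero conditional expected loss. By (K3), these losses sum to at most $\alpha'm+1$. The expected total loss is thus at most $\alpha'm+3\le\alpha m$. ∎

Both lower bounds use the following *ideal experiment*. Draw the labels $c(x)$ independently from a distribution $\mu$, present distinct instances, and answer all calls with $W_0$. It can be coupled with the real experiment until the booster submits a history that has a key as a prefix.

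Calls to $W_0$ reveal nothing about $c$. So, given the booster's view in the ideal experiment, the labels are independent, and
$$\mathbb P(c(x)=\cdot\mid\text{view})\ \propto\ \mu f_x.\tag{3}$$
Here $f_x=f_{a,o}$ if the booster played $a$ on $x$ and saw $o$, and $f_x=\mathbf 1$ if it has not played on $x$.

### A.6. Proof of Theorem 3.1

For (i), use the weak learner itself if $\alpha\in\mathcal F$, restarting it every $m$ rounds in the online protocol. Otherwise use Theorems 3.2 and 3.3.

For (ii), we use a random target. Averaging then gives a fixed one. We begin with the online protocol.

Suppose first that $B(\alpha)=v_M$ for some $M$. By Lemma 2.1(b), this covers both $\alpha\notin\mathcal F$ and $\alpha=\theta_L$. Draw labels from a distribution on $M$ that maximizes $r$, and let the weak learner always play the minimax strategy of $M$. It is an $(\alpha,m)$-learner and reveals nothing. On distinct instances, every booster then loses at least $v_M$ per round.

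It remains to treat $\theta_L<\alpha\le v_L$.

**Step 1: choosing $\mu$ and $p$.** For a positive $\mu\in\Delta_L$, let $\mathcal R(\mu)$ be the set of distributions of the form $w\mu$, with $w$ a multiplier on $L$. This set is compact and convex, and it contains $\mu$. Put
$$r^*(\mu)=\max_{\nu\in\mathcal R(\mu)}r(\nu).$$
This is the maximum of $r(w\mu/\langle w,\mu\rangle)$ over the compact set of multipliers with $\max w=1$. Hence $r^*$ is continuous on positive distributions. Its supremum is at least $v_L$.

Its infimum is at most $\theta_L$. To see this, take $M$ as in Lemma 2.1(b), and let $\mu$ mix the uniform distributions on $M$ and $L$ with weights $1-\eta$ and $\eta$. By Lemma 2.1(a), every nonzero multiplier attains its maximum somewhere in $M$. So each $\nu\in\mathcal R(\mu)$ has mass at most $k\eta/(1-\eta)$ outside $M$, and $r^*(\mu)\le v_M+k\eta/(1-\eta)$. Let $\eta\to0$.

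By the intermediate value theorem, some positive $\mu_0$ has $\alpha-\varepsilon/4<r^*(\mu_0)<\alpha$. By the minimax theorem, one distribution over actions has loss at most $r^*(\mu_0)$ on all of $\mathcal R(\mu_0)$. Mixing it slightly with the uniform distribution gives $p$ of full support and $\alpha'<\alpha$ with
$$\ell(p,\nu)<\alpha'\quad\text{for all }\nu\in\mathcal R(\mu_0).\tag{4}$$

Next, mix a maximizer of $r$ on $\mathcal R(\mu_0)$ slightly with $\mu_0$. This gives a positive $\mu\in\mathcal R(\mu_0)$ with $r(\mu)\ge\alpha-\varepsilon/2$. Products of multipliers are multipliers, so $\mathcal R(\mu)\subseteq\mathcal R(\mu_0)$.

**Step 2: choosing $\zeta$.** We claim that for some $\zeta>0$, no two nonnegative arrays $u,\bar u$ on $L\times\mathcal A\times\mathcal O$, each with total at most one, satisfy all of the following:

- $\|u-\bar u\|_\infty\le\zeta$;
- $\bar u(\cdot,a,o)\in\mu\,\mathcal C_L$ for all $a,o$;
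- $N=mu$ satisfies (K2) and (K3).

These conditions do not depend on $m$. If the claim failed, compactness would give a solution with $\zeta=0$. Writing $u(y)=\sum_{a,o}u(y,a,o)$, we would have
$$u(\cdot)\,p(a)f_{a,o}\in\mu\,\mathcal C_L\quad\text{for all }a,o.$$
Since $p(a)>0$, the vector $u(\cdot)/\mu$ would be a multiplier. By (K3), $u(\cdot)$ is nonzero, and its normalization $\nu\in\mathcal R(\mu)$ has $\ell(p,\nu)\ge\alpha'$. This contradicts (4).

**Step 3: the booster finds no key.** Use the learner of Appendix A.5 with these parameters. In the ideal experiment, fix a prefix of a submitted history and condition on the booster's view.

By (3), the array $\bar u=\mathbb E[N\mid\text{view}]/m$ satisfies the second condition of Step 2. So the prefix can be a key only if some $N(y,a,o)$ differs from its mean by more than $\zeta m$.

Each such count is a weighted sum of independent indicators. The weights are at most $R$ and sum to at most $m$. By Hoeffding's inequality and a union bound, $Q$ calls contain a key with probability at most
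$$2Qmk|\mathcal A||\mathcal O|\exp(-2\zeta^2m/R).$$
This is at most $\varepsilon/4$ when $Q\le\exp(c_0m/\log m)$, with $c_0$ small and $m$ large.

In the ideal experiment, each new label is independent of the view, so each round costs at least $r(\mu)$ in expectation. The real average loss is therefore at least $\alpha-3\varepsilon/4$.

**The batch protocol.** In either case above, let the batch learner act as the online one. At the end, it picks $t\in[m]$ uniformly and draws $h(x)\sim W(H_{t-1},x)$ independently for each $x$, where $H_{t-1}$ consists of its first $t-1$ triples. Its expected risk is the expected average online loss, which is at most $\alpha$. Each call to it requires at most one call to $W$.

Take $D$ uniform on a set so large that the training instances and one test instance are distinct except with probability $\varepsilon/4$. The same argument, applied to the test instance, gives risk at least $B(\alpha)-\varepsilon$. ∎

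### A.7. Proof of Corollary 4.1

Here $v_M=1-1/|M|$. A singleton $\{y\}$ is selectable in $L$ exactly when $\mathbf 1_{\{y\}}\in\mathcal C_L$. As the generators are nonnegative, this holds exactly when $y$ is certifiable in $L$. In the first case, Lemma 2.1(b) thus gives $\theta_L\ge1/2$ whenever $|L|\ge2$.

In the second case, take a minimal $L$ with $|L|\ge2$ and at most one certifiable label. Suppose $U\subsetneq L$ is selectable and $|U|\ge2$. By minimality, two labels are certifiable in $U$. Multiplying their certificates by $\mathbf 1_U$ shows that both singleton indicators lie in $\mathcal C_L$, which is a contradiction.

So the selectable sets are $L$ and at most one singleton. A single label meets them all, and hence $\theta_L=0$. Since $v_L\ge1/2$, we get $[0,1/2]\subseteq\mathcal F$. ∎

### A.8. Proof of Theorem 4.2

In both games, signals are deterministic, $\ell(y,y)=0$, and $\ell(a,y)\ge1/k$ for $a\ne y$. Write $o(a,y)$ for the signal.

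Use the learner of Appendix A.5 with $\alpha'=\alpha/2$ and $\zeta=\alpha^2/(32k^2)$. Let $p$ play uniformly with probability $\alpha/4$, and play action 1 otherwise.

Since $\ell(p,1)\le\alpha/4$, condition (K3) forces $N(j)\ge\alpha m/(4k)$ for some $j\neq1$. By (K2), every key therefore has some $j\ne1$ with
$$N(j,a,o(a,j))\ge\zeta m\quad\text{for all }a.\tag{5}$$

Let $n_0=\zeta m/(4R)$ and $\tau=C_1\Lambda/m$. Choose $C_1$ so that $\tau n_0/2\ge\ln(kQTm)$, and then choose $C$ so that $\tau\le\zeta/8$ and Lemma A.2 applies. Let $\eta\in(0,\zeta/8]$. We define the label distribution and a test action $a_j$ for each $j\neq 1$ as follows.

- For classification, $\mu=(1-2\eta,\eta,\eta,0,\dots,0)$ and $a_j=j$.
- For posted prices, $\mu(j)=\eta\tau^{j-2}$ for $j\ge2$, label 1 has the remaining mass, and $a_j=\min\{j+1,k\}$.

Call an instance *exposed* if its posterior (3) is a point mass on a label other than 1. For each $j\ne1$ in the support of $\mu$, every unexposed instance $x$ has one of two properties:

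- **(a)** $\mathbb P(c(x)=j\mid\text{view})\le\zeta/4$;
- **(b)** $\mathbb P\big(o(a_j,c(x))\ne o(a_j,j)\mid\text{view}\big)\ge\tau/2$.

In classification, (a) holds if label 1 is still possible. Otherwise the posterior is uniform on $\{2,3\}$, and (b) holds.

For posted prices, the posterior is supported on an initial or a final segment of $[k]$. Property (a) holds if this segment omits $j$ or contains $j-1$. Otherwise the segment is $\{j,\dots,k\}$ with $j<k$. The price $j+1$ is then accepted with probability at least $\tau/(1+\tau)$, which gives (b).

**A key needs many exposed instances.** Consider a prefix submitted while fewer than $n_0$ instances are exposed, and fix $j$. Look at its fresh triples of the form $(x,a_j,o(a_j,j))$. Exposed instances account for at most $Rn_0=\zeta m/4$ of them.

If they include at least $n_0$ distinct instances with property (b), then (K1) holds with probability at most $e^{-\tau n_0/2}$.

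Otherwise such instances also account for at most $\zeta m/4$ triples. Then (5) requires a contribution of at least $\zeta m/2$ from instances with property (a), whose expected contribution is at most $\zeta m/4$. By Hoeffding's inequality, this has probability at most $e^{-\zeta^2m/(8R)}\le e^{-\tau n_0/2}$.

Let $\sigma$ be the first round after which at least $n_0$ instances are exposed, with $\sigma=T$ if there is none. Take a union bound over calls, prefixes and $j$. The real and ideal experiments then have the same actions through round $\sigma$, except with probability $1/T$. So the real expected loss is at least the ideal expected loss through round $\sigma$, minus one.

**Exposing instances is expensive.** In the ideal experiment, every round costs at least $\eta/k$ in expectation. Action 1 exposes nothing. Any other action costs at least $1/(2k)$ and exposes its instance with probability at most $\eta\tau^{d-1}$.

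If the level $n_0$ is reached with probability at most $1/2$, the expected loss through round $\sigma$ is at least $\eta T/(2k)$. Otherwise, the expected number of rounds up to $\sigma$ with an action other than 1 is at least $n_0/(2\eta\tau^{d-1})$.

With $Z=n_0\tau^{1-d}=\Omega((m/\Lambda)^d)$, the real expected loss is in both cases at least
$$\frac1{4k}\min\Big\{\eta T,\frac Z\eta\Big\}-1.$$
Taking $\eta=\min\{\zeta/8,\sqrt{Z/T}\}$ proves the theorem. ∎
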